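# Resolution of the Square-Lattice Potts Posterior in Gaussian Latent Block Models: A Dichotomy between Four and Five Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial transcriptomics records gene expression on a grid of spots, and finer grids leave less signal in each spot. The Potts prior is the usual way to let neighboring spots pool their evidence. We ask how small a tissue domain it can recover when its interaction parameter $\beta$ is chosen optimally.

We determine this size, up to constants, for the exact marginal posterior mode on the square lattice. We assume fixed true domains and a Gaussian latent block model with known gene clusters and parameters, variances shared by the spot clusters, and spot-cluster means that form only acute triangles. Let $t\to0$ be the signal-to-noise ratio of one spot. With $K\le4$ spot clusters, a nearly critical $\beta$ recovers square domains of order $1/t$ spots, which no method can improve. With $K\ge5$, order $1/t^2$ spots are necessary and sufficient. A smaller domain, well inside a homogeneous background, asymptotically loses on average at least half of its spots for every $\beta$. The cause is the change in the order of the Potts phase transition.

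## 1 Introduction

Spatial transcriptomics (ST) measures gene expression at known positions in a tissue section. A central task is to divide the spots into tissue domains. When one spot says little about its own type, this is possible only by borrowing information from its neighbors. The Potts prior has served this purpose since early work on image analysis (Besag 1986; Marroquin, Mitter & Poggio 1987).

Cai, Chen, Fang & Lin (2026) combine it with the latent block model (LBM) and quantify the resulting gain. Their Proposition 4.1 gives a constant-factor reduction in misclassification for strong signals and labels drawn from a disordered Potts model. Their experiments point to a different regime. Three of their four designs have deterministic domains, the gain is largest when the signal is weakest, and two cortical layers are missed in their application. This raises the question of which fixed domains Potts smoothing can recover from weak signals, in any phase.

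Oversmoothing by Ising and Potts priors has long been observed (Greig, Porteous & Seheult 1989; Morris, Descombes & Zerubia 1996). Pryce & Bruce (1995) study restoration by simulation and physical approximations, and Carter & Calder (2026) review phase transitions in Markov random fields. Fan & Guan (2018) prove risk bounds for Potts-penalized optimization, where the entropy of the prior plays no role. For the Ising model without noise, Schonmann & Shlosman (1996) show that a field $h$ overcomes surface tension at length $1/h$. We know of no earlier determination of the resolution of the Potts posterior.

Under Conditions (C1) and (C2) below, we show that the answer depends on the number $K$ of spot clusters. The smallest recoverable square has side of order $t^{-1/2}$ if $K\le4$, and of order $t^{-1}$ if $K\ge5$. The first order is optimal among all classifiers. The lower bound for $K\ge5$ is uniform in $\beta$, including the critical window. Under mild size conditions, it also covers any $\beta$ selected from the data.

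The proofs start from two known facts: the planar Potts transition is continuous for $K\le4$ (Duminil-Copin, Sidoravicius & Tassion 2017) and discontinuous for $K\ge5$ (Duminil-Copin et al. 2021). These facts concern the prior. The posterior has random, conflicting fields, so the usual correlation inequalities are unavailable, and its mode can be decided by vanishingly small differences in probability. Most of our work lies in controlling these differences.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Methodology

### 2.1 Latent Block Model

Let the spots form a finite set $V\subset\mathbb Z^2$, with $n=|V|$ and true labels $z_i^*\in[K]$, where $K\ge2$. Gene $j\in[d]$ belongs to gene cluster $l(j)$. The entries of the expression matrix are independent, with
$$x_{ij}\sim\mathcal N\big(\mu_{z_i^*,l(j)},\lambda_{l(j)}\big).$$
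Center each gene at the average of its $K$ block means and divide by its standard deviation. Row $i$ becomes
$$Y_i=\sqrt t\,m_{z_i^*}+g_i,\qquad g_i\sim\mathcal N(0,I_d),\qquad \sum_km_k=0,\qquad\max_k\|m_k\|=1.$$
This defines $t$, the signal-to-noise ratio of one spot accumulated over all genes. Up to a term free of $a$, the log-likelihood of label $a$ at spot $i$ is
$$h_i(a)=\sqrt t\,\langle m_a,Y_i\rangle-t\|m_a\|^2/2.$$

### 2.2 Potts Posterior

Join spots at Euclidean distance one, as in the simulations of Cai et al. (2026). For $\beta\ge0$, the posterior and its marginal mode are
$$\Pi(z)\propto\exp\Big\{\beta\sum_{\text{edges }ij}\mathbf 1(z_i=z_j)+\sum_ih_i(z_i)\Big\},\qquad \widehat z_i(\beta)=\arg\max_a\Pi(z_i=a).$$
Ties are broken arbitrarily. The critical value of the prior is $\beta_c=\ln(1+\sqrt K)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the noise $g$.

### 2.3 Resolution

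Write $\Lambda_w=\{-w,\dots,w\}^2$.

**Definition 2.1.** The *risk at width $w$* of a classifier is the supremum of its expected fraction of errors in $\Lambda_w$, over all $V\supset\Lambda_w$ and all $z^*$ that are constant on $\Lambda_w$. The *Potts resolution* $w_\varepsilon(t)$ is the least $w$ at which $\widehat z(\beta)$ has risk at most $\varepsilon$ for some $\beta\ge0$.

## 3 Theoretical Properties

All results assume the following conditions.

- **(C1)** The data follow Section 2.1, so the variances do not depend on the spot cluster. The labels $z^*$ are fixed. The gene clusters, means and variances are known.
- **(C2)** There is $\alpha>0$ such that $\langle m_a-m_k,m_b-m_k\rangle\ge\alpha$ for all $k$ and all $a,b\ne k$.

Condition (C1) isolates the effect of the spatial prior. Condition (C2) says that the means are distinct and form only acute triangles. It is automatic for $K=2$. Constants $c,C>0$ depend only on $K$ and $\alpha$ unless stated otherwise.

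**Toy example.** Condition (C2) holds when each spot cluster raises its own marker module above a common baseline, with comparable strengths. It also holds for the means in Case 1 of Cai et al. (2026), whose squared standardized distances are about $20.5$, $19.3$ and $20.0$.

**Theorem 3.1.** *Assume (C1) and (C2), and fix $0<\varepsilon<1/2$. As $t\to0$,*
$$w_\varepsilon(t)\asymp\begin{cases}t^{-1/2},&K=2,3,4,\\ t^{-1},&K\ge5,\end{cases}$$
*with constants depending on $K$, $\alpha$ and $\varepsilon$. For every $K$, no classifier has risk at most $\varepsilon$ at a width $o(t^{-1/2})$.*

Averaging the data over a moving window attains the order $t^{-1/2}$ for every $K$. The loss for $K\ge5$ is therefore caused by the prior.

### 3.1 At Most Four Clusters

**Theorem 3.2.** *Assume (C1), (C2) and $K\le4$. For every $\varepsilon>0$ there are $A,t_0>0$, and for each $t\le t_0$ a value $\beta(t)<\beta_c$, with the following property. If $w\ge A/\sqrt t$, $i+\Lambda_w\subset V$, and $z^*$ is constant on $i+\Lambda_w$, then*
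$$\mathbb P\{\widehat z_i(\beta(t))\ne z_i^*\}\le\varepsilon.$$

Theorem 3.2 places no restriction on the rest of the tissue. We choose $\beta(t)$ so that the correlation length of the prior is a large multiple of $t^{-1/2}$. This is possible because the correlation length diverges at $\beta_c$.

### 3.2 Five or More Clusters

Call cluster 1 the background, and let $D=\{i\in V:z_i^*\ne1\}$. The set $D$ may have any shape.

**Theorem 3.3.** *Assume (C1), (C2) and $K\ge5$. There are $c_*,c,C>0$ such that the following holds whenever $t\le1$, $\ell\le c_*/t$ is a positive integer, and $|D|\le c_*\ell^2$.*

*(i) If $i\in D$ and $i+\Lambda_\ell\subset V$, then*
$$\sup_{\beta\ge0}\mathbb P\{\widehat z_i(\beta)=z_i^*\}\le\tfrac12+Ct^{1/10}+Ce^{-ct\ell^2}.$$

*(ii) Suppose that $t\to0$, $n\le t^{-M}$ for a fixed $M$, $|D|\ge1/t$, $t\ell^2\ge\ln^2(1/t)$, and $D+\Lambda_\ell\subset V$. Then*
$$\sup_{\beta\ge0}\frac1{|D|}\sum_{i\in D}\mathbf 1\{\widehat z_i(\beta)=z_i^*\}\le\tfrac12+o_p(1).$$

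*For $K\le4$, both statements hold when $\beta$ is restricted to $|\beta-\beta_c|\ge\eta$, with constants that also depend on $\eta>0$.*

With $\ell$ of order $1/t$, Theorem 3.3 applies to domains of up to $c/t^2$ spots. In part (ii) the supremum is taken after the data are observed, so no estimator of $\beta$ removes the barrier. The last statement shows that nearly critical tuning is necessary in Theorem 3.2.

The next result shows that the order $1/t$ is attained.

**Proposition 3.1.** *Assume (C1) and (C2). For every $K$ and $\varepsilon>0$ there are $\beta$ and $A$ such that $\widehat z(\beta)$ has risk at most $\varepsilon$ at every width $w\ge A/t$, for all $t\le1$.*

### 3.3 Recovery of a Whole Tissue Section

A *layout* is a partition of the unit square into finitely many labeled polygons. Let $V=\{1,\dots,N\}^2$, and give spot $i$ the label of the point $i/N$.

**Corollary 3.1.** *Assume (C1), (C2) and $t=t_n\to0$. There is a deterministic sequence $\beta_n$ for which the expected fraction of misclassified spots tends to zero for every layout if and only if*
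$$nt\to\infty\quad(K\le4),\qquad\qquad\sqrt n\,t\to\infty\quad(K\ge5).$$

## 4 Conclusion

Under (C1) and (C2), the square-lattice Potts posterior can reach the optimal weak-signal resolution exactly when there are at most four spot clusters. With more clusters, it pools information over either very short or very long distances, and no value of $\beta$ supplies the scale in between.

The statement is asymptotic. At $\beta_c$, the correlation length of the disordered phase is about 2500 spots for $K=5$, 160 for $K=6$ and 11 for $K=10$ (Buffenoir & Wallon 1993). The barrier should therefore matter mainly for fine grids or many clusters. We do not claim that it explains the layers missed by Cai et al. (2026).

Our theorems do not cover variational approximations, the joint posterior mode, estimated block parameters, the triangular lattice, or means that violate (C2).

## Supplementary Material

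### S1 The Random-Cluster Representation

We use the Edwards–Sokal coupling. Given $z$, open each edge whose ends agree, independently with probability $1-e^{-\beta}$. Call the resulting configuration $\omega$. Its connected components are called *components*, and $\mathcal C$ denotes the component of the origin.

With $v=e^\beta-1$, a compatible pair $(z,\omega)$ has prior weight $v^{|\omega|}$ and posterior weight $v^{|\omega|}e^{\sum_jh_j(z_j)}$. We also write $\Pi$ for this joint posterior. Under the prior, $\omega$ has the random-cluster law, and its components have independent uniform labels.

Write $\phi_G^\xi$ for the random-cluster law on $G$ with boundary condition $\xi$. The free and wired conditions, $\xi=0$ and $\xi=1$, declare all outside edges closed and open, respectively. We omit $G$ for $\mathbb Z^2$. Put $\partial\Lambda_r=\Lambda_r\setminus\Lambda_{r-1}$, and let $|x|$ be the sup norm. Let $\mathcal O_r$ be the event that $\Lambda_{2r}\setminus\Lambda_r$ contains an open circuit around the origin.

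We use the FKG inequality, monotonicity in $\beta$ and $\xi$, the domain Markov property and planar duality as in Grimmett (2006). A *boundary law* is the prior law of the labels and edges in a box, given the labels on its boundary. It has three standard properties.

- Its edges are stochastically dominated by the wired measure.
- Given the components that meet the boundary, the remaining graph carries a free model.
- Given the outermost open circuit in an annulus, the edges inside that circuit have the wired law.

**Known results for $K\ge5$.** Duminil-Copin et al. (2021) prove that, at $\beta_c$,
$$\phi^0(0\leftrightarrow\partial\Lambda_r)\le e^{-cr}.\tag{1}$$
For all $K$, the same bound holds at each fixed $\beta<\beta_c$ (Beffara & Duminil-Copin 2012). For $K\ge5$ and $\beta\ge\beta_c$, it follows that under any wired measure,
$$\Pr(\text{a given face is joined by a dual path to distance }r)\le e^{-c\beta r}.\tag{2}$$
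For bounded $\beta$, this is (1) with duality and monotonicity. For large $\beta$, it follows by counting paths, since each edge is closed with conditional probability at most $Ke^{-\beta}$.

**Known results for $K\le4$.** Let $\pi(r)=\phi^0(0\leftrightarrow\partial\Lambda_r)$ at $\beta_c$. Let $L=L(\beta)$ be the characteristic length, which is finite for $\beta<\beta_c$ and infinite at $\beta_c$. We use the following estimates from Duminil-Copin, Sidoravicius & Tassion (2017) and Duminil-Copin & Manolescu (2022), uniformly in $\beta\le\beta_c$.

- **(N1)** We have $\phi^1_{\Lambda_r}(0\leftrightarrow\partial\Lambda_r)\le Cr^{-c}$, and $\pi(R)/\pi(r)\ge c(r/R)^{1/2-c}$ for $1\le r\le R$. The strict improvement on $1/2$ rests on Aizenman & Burchard (1999).
- **(N2)** (Crossing, mixing and stability below $L$.) For $r\le L$ and all $\xi$, we have $\phi^\xi_{\Lambda_{4r}}(\mathcal O_r)\ge c$ and $\phi^\xi_{\Lambda_{2r}}(0\leftrightarrow\partial\Lambda_r)\asymp\pi(r)$.
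- **(N3)** (Decay above $L$.) Under any boundary condition, an open path crosses $\Lambda_r\setminus\Lambda_L$ with probability at most $Ce^{-cr/L}$.

### S2 Two Lemmas on the Posterior

For $B\subset V$, let $\nu=\nu_B$ be the posterior computed without the data in $B$. Then
$$\Pi(F)=\frac{\nu(Fe^H)}{\nu(e^H)},\qquad H=\sum_{j\in B}h_j(z_j).\tag{3}$$
Since $z^*$ is fixed, $\nu$ is independent of the data in $B$. If $B$ is a box, the restriction of $\nu$ to $B$ is a mixture of boundary laws.

**Lemma S1.** *If $\Lambda_r\subset V$ and an event $\mathcal A$ has probability at most $p$ under every boundary law on $\Lambda_r$, then $\mathbb E\,\Pi(\mathcal A)\le p\,e^{Ctr^2}$.*

*Proof.* Take $B=\Lambda_r$. Jensen's inequality gives $\Pi(\mathcal A)\le\nu(\mathbf 1_{\mathcal A}e^{H-\nu(H)})$. For fixed $z$ and fixed data outside $B$, the variable $H(z)-\nu(H)$ is normal with mean and variance $O(tr^2)$. ∎

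The next lemma changes the labels and the noise together, an idea used in another form by Ding & Zhuang (2024).

**Lemma S2.** *Let $\sigma=(z,\omega)$, and obtain $\sigma'$ by giving label 1 to a union $U$ of components. Put $\zeta_j=\sqrt t\,(m_{z_j}-m_1)\mathbf 1(j\in U)$. For every event $\mathcal E\ni\sigma'$ and every $F\ge0$,*
$$\mathbb E\Big[\frac{\Pi(\sigma)}{\Pi(\mathcal E)}F(g)\Big]\le e^{4t|D|}\,\mathbb E\Big[\frac{\Pi(\sigma')}{\Pi(\mathcal E)}F(g+\zeta)\Big].$$

*Proof.* The prior weights agree, so $\Pi(\sigma)=W\,\Pi(\sigma')$ with $W=\exp\sum_{j\in U}\{h_j(z_j)-h_j(1)\}$. We have
$$\mathbb EW=\exp\Big\{t\sum_{j\in U}\langle m_{z_j}-m_1,m_{z_j^*}-m_1\rangle\Big\}\le e^{4t|D|}.$$
Tilting the noise by $W/\mathbb EW$ replaces $g$ by $g+\zeta$. At $j\in U$, this shift multiplies the likelihood of label $b$, relative to label 1, by $\exp\{t\langle m_b-m_1,m_{z_j}-m_1\rangle\}$. By (C2), this factor is at least one. Since $\sigma'$ has label 1 throughout $U$, the shift can only decrease $\Pi(\sigma')/\Pi(\mathcal E)$. ∎

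### S3 Proof of Theorem 3.2

We use a second-moment calculation in the spirit of weak-disorder expansions (Caravenna, Sun & Zygouras 2017). Take $i=0$ and $z_0^*=1$.

**Step I. Choice of $\beta$.** Fix a large $A_1$ and let $r=\lceil\sqrt{A_1/t}\,\rceil$. By continuity, there is $\beta<\beta_c$ at which $\phi^0_{\Lambda_{4r}}(\mathcal O_r)$ equals half the constant in (N2). Then $L<r$ by (N2). Covering $\Lambda_{2r}$ by boxes of side $L$ and using (N3) gives $L\ge cr$. Hence $tL^2\asymp A_1$.

We assume that $z^*=1$ on $\Lambda_{ML}\subset V$, where the integer $M\ge4$ is chosen below. All $o(\cdot)$ terms refer to $t\to0$ with $A_1$ and $M$ fixed. They are uniform in $V$, $z^*$ and the outside data. A quantity is *negligible* if it is smaller than every power of $1/L$.

Put $G(x)=\phi^0(0\leftrightarrow x)$ and $\chi=L^2\pi(L)^2$. By (N1), $\chi\ge cL$. A connection from $0$ to $x$ requires an arm of length $r_x=\lfloor\min(|x|/5,L/2)\rfloor$ at each end. For large $|x|/L$, it also requires a crossing of $\Lambda_{|x|/2}\setminus\Lambda_L$. Thus $G(x)\le C\pi(r_x)^2e^{-c|x|/L}$, and (N1) gives
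$$\sum_xG(x)\le C\chi,\qquad\sum_xG(x)^2\le\frac{C\chi^2}{L^2},\qquad\sum_{|x|>ML}G(x)\le Ce^{-cM}\chi.\tag{4}$$
Joining two arms of length $L$ by a circuit, with FKG and (N2), gives
$$\sum_{|x|\le L/4}\phi^0_{\Lambda_{4L}}(0\leftrightarrow x)\ge c\chi.\tag{5}$$

**Step II. Reduction to two moments.** Let $s=\lceil L\ln^2L\rceil$ and $B=V\cap\Lambda_s$. We condition on the data outside $B$. For $k\ne1$, put
$$\psi=\mathbf 1(z_0=1)-\mathbf 1(z_0=k),\qquad X=\nu(\psi e^H).$$
By (3), the origin is classified correctly if $X>0$ for every $k\ne1$.

For a labeling $u$, let $S_u(z)=\sum_{j\in B}\langle m_{z_j},m_{u_j}\rangle$. Let primes denote an independent copy under $\nu$, and put $S=S_{z^*}(z)$ and $Q=S_{z'}(z)$. Gaussian integration gives
$$\mathbb EX=\nu(\psi e^{tS}),\qquad\operatorname{Var}X=\nu^{\otimes2}(\psi\psi'\Phi),\qquad\Phi=e^{t(S+S')}(e^{tQ}-1).$$

**Step III. Exceptional events.** Fix $u$. Condition on the labels on $\partial\Lambda_s$ and on a grid of lines with spacing $\lceil L^{1/4}\rceil$. The cells are then independent.

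At most $Cs^2L^{-1/8}$ spots lie within distance $L^{1/8}$ of these lines. Any other spot is connected to the lines with probability at most $CL^{-c}$, by (N1). If it is not connected, its label is uniform and $m_{z_j}$ has mean zero. The conditional mean of $S_u$ is therefore $O(s^2L^{-c})$.

By Hoeffding's inequality, a further deviation of $s^2L^{-1/8}$ has probability at most $2\exp(-cs^2L^{-3/4})\le e^{-L}$. Since $ts^2=O(\ln^4L)$, we conclude that
$$t|S_u|=o(1)\quad\text{outside an event of }\nu\text{-probability at most }e^{-L}.\tag{6}$$
We always have $t|S_u|=O(\ln^4L)$. Hence these exceptional events contribute negligibly to both moments.

Let $\mathcal G$ be the event that $\mathcal C\subset\Lambda_{s/2}$ and no open path joins $\Lambda_{s/2}$ to $\partial\Lambda_s$. By (N3), $\nu(\mathcal G^c)$ is negligible. By (6), so is its contribution to both moments. Conditioning on the boundary components and using (5), we obtain
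$$\nu(j\in\mathcal C;\mathcal G)\le G(j),\qquad\nu(|\mathcal C\cap\Lambda_L|;\mathcal G)\ge c\chi.\tag{7}$$

Let $z^a$ be $z$ with $\mathcal C$ relabeled $a$. On $\mathcal G$ the label of $\mathcal C$ is uniform, so
$$\nu(\psi F;\mathcal G)=K^{-1}\nu\big(F(z^1)-F(z^k);\mathcal G\big).\tag{8}$$
For the same reason, (6) applies to $z^1$ and $z^k$ on $\mathcal G$, at the cost of a factor $K$ in the probability.

Put $e_k=m_1-m_k$. By (C2), $\langle e_k,m_1\rangle=K^{-1}\sum_b\langle m_1-m_k,m_1-m_b\rangle\ge\alpha/2$. Applying (6) with $u\equiv1$ to $z^1$ and $z^k$ therefore gives $t|\mathcal C|=o(1)$ outside the exceptional events.

**Step IV. The mean.** We have
$$S(z^1)-S(z^k)\ge\tfrac\alpha2|\mathcal C\cap\Lambda_{ML}|-2|\mathcal C\setminus\Lambda_{ML}|,$$
and this difference is at most $2|\mathcal C|$ in absolute value. By (4) and (6)–(8), a sufficiently large constant $M$ gives $\mathbb EX\ge ct\chi$.

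**Step V. The variance.** Apply (8) to both copies. Replace $m_{z_j}$ by $m_k+xe_k$ on $\mathcal C$, and $m_{z'_j}$ by $m_k+ye_k$ on $\mathcal C'$. The resulting double difference of $\Phi$ is the integral over $(x,y)\in[0,1]^2$ of
$$\Phi_{xy}=e^{t(S+S'+Q)}\big\{tQ_{xy}+t^2(S_x+Q_x)(S'_y+Q_y)\big\}-e^{t(S+S')}t^2S_xS'_y,$$
where the subscripts $x,y$ denote derivatives. The functions $S,S',Q$ are affine in each variable. By (6) at the four corners, both exponentials are $1+o(1)$.

We have $|S_x|,|Q_x|\le2|\mathcal C|$ and $|Q_{xy}|\le4|\mathcal C\cap\mathcal C'|$. Also,
$$|Q_x|\le2|\mathcal C\cap\mathcal C'|+|T|,\qquad T=\sum_{j\in\mathcal C\setminus\mathcal C'}\langle e_k,m_{z'_j}\rangle.$$
Define $T'$ symmetrically. Since $t|\mathcal C|$ and $t|\mathcal C'|$ are $o(1)$,
$$|\Phi_{xy}|\le Ct|\mathcal C\cap\mathcal C'|+Ct^2\big(|\mathcal C'||T|+|\mathcal C||T'|\big)+o(t^2)|\mathcal C||\mathcal C'|.\tag{9}$$

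On $\mathcal G\cap\mathcal G'$, condition on $\mathcal C$, $\mathcal C'$ and the boundary components of the second copy. Then $\mathcal C\setminus\mathcal C'$ lies in a free part of that copy. The conditional second moment of $T$ is therefore at most $4\sum_{j,j'\in\mathcal C}G(j-j')\le C\chi|\mathcal C|$.

For each fixed $b$, the Cauchy–Schwarz inequality gives
$$\nu(|\mathcal C|^{1/2};\mathcal G)\le b^{1/2}+\{C\chi\,\nu(|\mathcal C|>b;\mathcal G)\}^{1/2}.$$
By (N1), the last probability tends to zero as $b\to\infty$, uniformly in $t$. Hence the left side is $o(\chi^{1/2})$, and the middle term of (9) has mean $o(t^2\chi^2)$. Using (4) and (7) for the other terms,
$$\operatorname{Var}X\le Ct\chi^2/L^2+o(t^2\chi^2).$$

Chebyshev's inequality gives $\mathbb P(X\le0)\le C/A_1+o(1)$. Sum over $k$ and take $A_1$ large. ∎

### S4 Long Components Are Not Thin

Let $K\ge5$ and $\delta=\ln(v/\sqrt K)$, so that $\delta=0$ at $\beta_c$. For a small $\gamma>0$, let $\mathcal T_r$ be the following event: the component of the origin in the graph $\Lambda_{2r}$ meets $\partial\Lambda_r$, and has at most $\gamma r$ spots on $\partial\Lambda_s$ for some $r<s\le2r$. Let $\mathcal N_r$ count the components of the graph $\Lambda_{8r}$ that meet both $\Lambda_{4r}$ and $\partial\Lambda_{8r}$.

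**Lemma S3.** *There are constants $\gamma,a,A_0,n_0,c,C>0$, depending only on $K$, such that each of the following events has probability at most $Ce^{-cr}$.*

*(i) $\mathcal T_r$, under every boundary law on $\Lambda_{3r}$, if $\delta r\le a$.*

*(ii) $\mathcal O_{4r}\cap(\mathcal T_r\cup\mathcal O_{2r}^c)$, under every boundary law on $\Lambda_{8r}$, if $\delta\ge0$.*

*(iii) $\mathcal O_r^c$, under every $\phi^\xi_{\Lambda_{4r}}$, if $\delta r\ge A_0$.*

*(iv) $\{\mathcal N_r>n_0\}$, under every boundary law on $\Lambda_{8r}$, if $\delta\ge0$.*

*Proof.* We may assume that $r$ is large. On $\mathcal T_r$, close the edges that lead from the component on $\partial\Lambda_s$ to $\partial\Lambda_{s+1}$. At most $2\gamma r$ edges change, out of at most $20r$. The new configuration lies in
$$\mathcal D_r=\{\mathcal C\text{ meets }\partial\Lambda_r\text{ and is contained in }\Lambda_{2r}\}.$$
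Closing an edge divides the weight by $v\le e^\beta$. Therefore
$$\Pr(\mathcal T_r)\le r\,e^{2\gamma\beta r}\sum_{j\le2\gamma r}\binom{20r}{j}\,\Pr(\mathcal D_r).\tag{10}$$
This remains true after intersecting both events with $\mathcal O_{4r}$. The exponential rate of the binomial sum tends to zero with $\gamma$.

*(i)* Conditioning on the boundary components gives $\Pr(\mathcal D_r)\le\phi^0_{\Lambda_{3r}}(0\leftrightarrow\partial\Lambda_r)$. If $\delta\le0$, this is at most $e^{-cr}$ by (1). If $\delta>0$, comparison of the weights with those at $\beta_c$ costs at most $e^{84\delta r^2}\le e^{84ar}$. Choose $a$ small. Then $\beta$ is bounded, and (10) gives the claim for small $\gamma$.

*(ii)* Condition on the outermost circuit realizing $\mathcal O_{4r}$. Each of $\mathcal D_r$ and $\mathcal O_{2r}^c$ requires a dual path of diameter at least $r$ inside it. By (2), this has probability at most $Cr^2e^{-c\beta r}$. Apply (10) with $\gamma$ small.

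*(iii)* By monotonicity, take $\xi=0$ and $\delta=A_0/r$. Let $U=\Lambda_{4r}\setminus\Lambda_{2r}$. The domain Markov property and the argument for (ii) give
$$\phi^0_{\Lambda_{4r}}(\mathcal O_r^c)\,\phi^0_U(\mathcal O_{2r})\le\phi^0_{\Lambda_{4r}}(\mathcal O_r^c\cap\mathcal O_{2r})\le Ce^{-c_1r},$$
where $c_1$ does not depend on $A_0$. It suffices to show that $\phi^0_U(\mathcal O_{2r})\ge e^{-c_1r/2}$. We find a cheap ring, as in the minimal-section argument of Bodineau (1999).

Let $F_0(\delta)$ and $F_1(\delta)$ be the free and wired log-partition functions on $U$. They are convex and differ by at most $Cr$. Their derivatives are the expected numbers of open edges. Hence
$$\delta F_0'(\delta)\ge F_0(\delta)-F_0(0)\ge F_1(\delta)-F_1(0)-Cr\ge\delta F_1'(0)-Cr.$$
The edge density $\varrho(\delta)$ of $\phi^1$ is right-continuous, and $F_1'(0)$ is at least $\varrho(0)$ times the number of edges of $U$. So the nonnegative deficits $\varrho(\delta)-\phi^0_U(e\text{ open})$ sum to at most $Cr^2/A_0$, once $r$ is large in terms of $A_0$.

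By (2), $\phi^1(\mathcal O_b)\ge3/4$ for all large $b$. Consider the points $x\in b\mathbb Z^2$ with $x+\Lambda_{2b}\subset U$. Call $x$ *good* if the deficits in this box sum to at most $1/4$. A monotone coupling of $\phi^0_U$ and $\phi^1$ shows that the translate of $\mathcal O_b$ to a good point has $\phi^0_U$-probability at least $1/2$. At any other point it has probability at least $e^{-Cb}$, by opening one fixed circuit.

At most $Cr^2/A_0$ points are not good. The points form at least $r/b$ concentric square rings, each with at most $32r/b$ points. Some ring thus has at most $Crb/A_0$ points that are not good. Circuits around consecutive points intersect, so circuits around all points of this ring realize $\mathcal O_{2r}$. By FKG,
$$\phi^0_U(\mathcal O_{2r})\ge2^{-32r/b}e^{-Crb^2/A_0}.$$
Choose $b$ large, and then $A_0$ large.

*(iv)* Let $U=\Lambda_{7r}\setminus\Lambda_{5r}$. Removing the boundary labels changes probabilities by a factor of at most $e^{C\beta r}$. Changing the boundary condition on $U$ costs at most $K^{Cr}$. Thus the law of the edges of $U$ has density at most $e^{C\beta r}$ with respect to $\phi^1_U$.

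If $\mathcal N_r\ge j\ge2$, then $j$ distinct dual components of $U$ cross $U$. The dual of $\phi^1_U$ is a free measure, and revealing one of its components leaves a free measure on the rest. Applying (2) successively gives
$$\Pr(\mathcal N_r\ge j)\le e^{C\beta r}(Cr^2e^{-c\beta r})^j.$$
A large constant $j$ gives the claim. ∎

### S5 Proof of Theorem 3.3

Take $i=0$ and $z_0^*=k\ne1$. We may assume that $t$ is small and $t\ell^2\ge1$. Put $R=\lceil t^{-1/20}\rceil$. Call $\mathcal C$ *small* if $\mathcal C\subset\Lambda_R$, and *large* if $|\mathcal C\cap\Lambda_\ell|\ge\gamma_1\ell^2$. The constant $\gamma_1$ is determined in Step I and depends only on $K$. We choose $c_*$ afterwards.

**Step I. There is no intermediate scale.** We claim that, uniformly in $\beta$,
$$\mathbb E\,\Pi(\mathcal C\text{ is neither small nor large})\le Ce^{-cR}.\tag{11}$$
Suppose that $\mathcal C$ is not small and that $\mathcal T_r$ fails for $r=R,2R,4R,\dots,r_1$. By induction, $\mathcal C$ reaches each of these scales, and it has at least $\gamma r_1^2$ spots in $\Lambda_{2r_1}$. It therefore suffices to exclude these events up to some $r_1$ with $c\ell\le r_1\le\ell/2$.

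For $r\le\ell$ we have $tr^2\le c_*r$. If $c_*$ is small, Lemma S1 thus transfers each bound $Ce^{-cr}$ for boundary laws to $\mathbb E\,\Pi$, with a smaller $c$.

If $\delta\ell\le16A_0$, use Lemma S3(i) at all the scales $r\le\ell\min\{1/3,a/(16A_0)\}$. Summing over them proves (11).

Suppose instead that $\delta\ell>16A_0$. Let $r_0$ be the largest number of the form $2^jR$ with $8r_0\le\ell$. Then $\delta r_0>A_0$. Conflicting boundary labels could force an interface through the box, so we first remove them.

Let $\mathcal M$ be the event that all components counted by $\mathcal N_{r_0}$ have label 1. Under a boundary law on $\Lambda_{8r_0}$, reveal the boundary components whose label is not 1. On $\mathcal M$ they avoid $\Lambda_{4r_0}$. The remaining edges have a random-cluster law with the label-1 boundary spots wired. Lemma S3(iii) and Lemma S1 give
$$\mathbb E\,\Pi(\mathcal O_{r_0}^c\cap\mathcal M)\le Ce^{-cr_0}.$$

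If $\mathcal N_{r_0}\le n_0$, we can enforce $\mathcal M$ by relabeling at most $n_0$ components of $V$. This map preserves $\omega$ and is at most $K^{n_0}$-to-one. Lemma S2, with $F=1$ and $\mathcal E$ the whole space, yields
$$\mathbb E\,\Pi(\mathcal O_{r_0}^c)\le\mathbb E\,\Pi(\mathcal N_{r_0}>n_0)+K^{n_0}e^{4t|D|}\,\mathbb E\,\Pi(\mathcal O_{r_0}^c\cap\mathcal M)\le Ce^{-cr_0}.$$
The last step uses Lemma S3(iv) and $t|D|\le c_*^2\ell$.

Now apply Lemma S3(ii) at $r=r_0/4,r_0/8,\dots,R$. Outside the excluded events, $\mathcal O_{4r}$ implies $\mathcal O_{2r}$ and the failure of $\mathcal T_r$. Downward induction proves (11).

**Step II. A large component prefers the background.** Put $f_a=\Pi(\mathcal C\text{ is large},z_0=a)$. These vanish if $\beta=0$, so let $\beta>0$. For $a\ne1$, put
$$x=\sum_{j\in\Lambda_\ell}\langle m_a-m_1,g_j\rangle,\qquad x_0=\tfrac12\alpha\gamma_1\sqrt t\,\ell^2.$$
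Apply Lemma S2 with $U=\mathcal C$, $\mathcal E=\{\mathcal C\text{ is large},z_0=1\}$ and $F=\mathbf 1(x\le x_0)$. The shift $\zeta$ raises $x$ by at least $2x_0$. Summing over the configurations counted by $f_a$ gives
$$\mathbb E[f_a/f_1;\,x\le x_0]\le e^{4t|D|}\,\mathbb P(x\le-x_0).$$
Now $\mathbb P(|x|\ge x_0)\le2e^{-ct\ell^2}$ and $|D|\le c_*\ell^2$. For small $c_*$, Markov's inequality gives
$$\mathbb P(f_a>f_1/2\text{ for some }a\ne1)\le Ce^{-ct\ell^2}.\tag{12}$$

**Step III. A small component follows the noise.** Put $p_a=\Pi(\mathcal C\text{ is small},z_0=a)$. We work on the event that

- the posterior probability in (11) is at most $t$,
- $f_a\le f_1/2$ for all $a\ne1$, and
- $|h_j(a)|\le t^{0.45}$ for all $a$ and all $j\in\Lambda_R$.

By (11), (12) and the Gaussian tail bound, its complement has probability at most $Ce^{-ct\ell^2}$ plus a term smaller than every power of $t$.

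Use (3) with $B=\Lambda_R$. Then $|H|\le Ct^{0.35}$. Under $\nu$, the label of a small component is uniform given everything else. Put $q_j=\nu(j\in\mathcal C,\ \mathcal C\text{ is small})$. Relabeling $\mathcal C$ as in (8) and expanding the exponentials gives
$$p_k-p_1=K^{-1}\sqrt t\,Z+O(t^{0.6}),\qquad Z=\sum_{j\in\Lambda_R}q_j\langle m_k-m_1,g_j\rangle.\tag{13}$$
It also gives $p_a=q_0/K+o(1)$ for every $a$.

Call the origin *nearly correct* if $\Pi(z_0=k)\ge\Pi(z_0=1)-t$. A correctly classified spot is nearly correct. Near correctness implies
$$p_k-p_1\ge f_1/2-2t.$$
Hence $f_1=o(1)$, so every $f_a$ is $o(1)$ and $q_0=1-o(1)$. By (13), near correctness therefore implies
$$q_0\ge1/2\quad\text{and}\quad Z\ge-Ct^{1/10}.\tag{14}$$
Given the data outside $B$, the $q_j$ are fixed and $Z$ is centered normal with variance at least $\alpha q_0^2$. So (14) has conditional probability at most $1/2+Ct^{1/10}$. This proves part (i).

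**Step IV. Uniformity in $\beta$.** Under the assumptions of part (ii), the exceptional probabilities in Step III are smaller than every power of $t$. We may thus discard the exceptional events simultaneously for all $i\in D$ and for polynomially many values of $\beta$. We may also assume that $|h_j(a)|\le t^{0.45}$ throughout $V$.

Fix one such $\beta$ and let $J=\lceil\ln^2(1/t)\rceil$. Take $J$ spots of $D$ whose boxes $i+\Lambda_R$ are disjoint. Repeat Step III with $B$ equal to the union of these boxes. Since $J^2t^{0.7}=O(t^{0.6})$, the expansion (13) still holds. The $J$ variables $Z$ are conditionally independent. Thus the probability that no exceptional event occurs and all $J$ spots are nearly correct is at most $(1/2+o(1))^J$.

If $(1/2+\varepsilon)|D|$ spots are nearly correct, they form at least $\{(1/2+\varepsilon/2)|D|\}^J$ ordered tuples with disjoint boxes, because $JR^2=o(|D|)$. By Markov's inequality, this has probability smaller than every power of $t$.

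Take a union bound over a grid of spacing at most $t/(20n)$ in $[0,n^2]$. Moving $\beta$ to the nearest grid point changes posterior probabilities by a factor of at most $e^{t/10}$. For $\beta\ge n^2$, the posterior is within $K^ne^{2n-n^2}$ of its conditional law given that no edge disagrees, and that law does not depend on $\beta$. Hence every spot that is correct at $\beta$ is nearly correct at the nearest grid point. This proves part (ii).

**Step V. The case $K\le4$.** For $\beta\le\beta_c-\eta$, subcritical exponential decay gives Lemma S3(i) at all scales. For $\beta\ge\beta_c+\eta$, measure $\delta$ from $\beta_c+\eta/2$, above which (2) holds. The proofs of Lemma S3(ii)–(iv) are unchanged, and $\delta\ell>16A_0$ for small $t$. Steps I–IV then apply. ∎

### S6 Remaining Proofs

**Proof of Proposition 3.1.** We follow the testing argument of Schwartz (1965). Let $z^*=1$ on $B=\Lambda_w$, and condition on the data outside $B$. Put
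$$W(z)=\exp\sum_{j\in B}\{h_j(z_j)-h_j(1)\},\qquad\Delta(z)=|\{j\in B:z_j\ne1\}|.$$
Let $\eta=\varepsilon/4$, $x=\sum_{j\in B}\langle m_2-m_1,g_j\rangle$, $x_0=\alpha\eta\sqrt t\,|B|/2$ and $\tau=\alpha^2\eta^2t|B|/32$. Then $\mathbb P(x>x_0)\le e^{-\tau}$.

We have $\mathbb EW(z)=1$. By (C2), tilting by $W(z)$ raises $x$ by at least $\alpha\sqrt t\,\Delta(z)$. Therefore
$$\mathbb E\big[\nu(W;\Delta\ge\eta|B|);\,x\le x_0\big]\le e^{-\tau}.$$

Let $\nu_1$ be $\nu$ conditioned on label 1 throughout $\partial\Lambda_w$. This event has probability at least $(Ke^{4\beta})^{-8w}$. Jensen's inequality gives
$$\ln\nu(W)\ge-C(1+\beta)w+\nu_1(\ln W).$$
The last term is normal, with mean at least $-2t\nu_1(\Delta)$ and variance at most $4t|B|$. Under $\nu_1$, a spot with another label is surrounded by a dual circuit. Counting circuits shows that $\nu_1(\Delta)/|B|\to0$ as $\beta\to\infty$, uniformly in $w$.

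Fix $\beta$ such that $2t\nu_1(\Delta)\le\tau/8$. Since $\tau\ge c\eta^2Aw$, the inequalities
$$\nu(W)\ge e^{-\tau/2},\qquad\nu(W;\Delta\ge\eta|B|)\le e^{-3\tau/4}$$
hold with probability tending to one as $A\to\infty$. For large $A$ we obtain $\mathbb E\,\Pi(\Delta)\le2\eta|B|$. A misclassified spot has $\Pi(z_j\ne1)\ge1/2$, so the risk is at most $4\eta=\varepsilon$. ∎

**Proof of Theorem 3.1.** Consider two labelings that equal 1 and 2, respectively, on $\Lambda_w$ and agree elsewhere. Their data laws are at total variation distance at most $\sqrt{t|\Lambda_w|}$. Every classifier therefore has risk at least
$$\tfrac12\big(1-\sqrt{t|\Lambda_w|}\big).$$
This gives the lower bound of order $t^{-1/2}$.

For $K\le4$, apply Theorem 3.2 with $\varepsilon/2$. It covers all but a fraction $O(A/(w\sqrt t))$ of the spots of $\Lambda_w$, which gives the matching upper bound.

For $K\ge5$, Proposition 3.1 gives the upper bound. For the lower bound, take $D=\Lambda_w$ with a constant label, inside a large background, and let $\ell=\lfloor c_*/t\rfloor$. If $w\le c/t$, Theorem 3.3(i) gives risk at least $1/2-o(1)$ for every $\beta$. ∎

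**Proof of Corollary 3.1.** Under the stated condition, Theorem 3.2 or Proposition 3.1 provides $\beta_n$ and $w_n=o(N)$ with risk tending to zero. Tile the tissue by translates of $\Lambda_{w_n}$. All but $o(n)$ spots lie in tiles with a single true label, which proves sufficiency.

If $nt$ is bounded along a subsequence, two different constant layouts cannot be distinguished with probability tending to one. So $nt\to\infty$ is necessary for every $K$.

Finally, let $K\ge5$ and $nt\to\infty$, and suppose that $Nt\le M$ along a subsequence. Take $\ell=\lfloor N\min(c_*/M,1/4)\rfloor$. Choose a layout with a sufficiently small central square of label 2 in a background of label 1. By Theorem 3.3(i), the expected fraction of errors in that square is at least $1/2-o(1)$, for every sequence $\beta_n$. ∎
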